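# Global Sharpness of Nonconvex Rotation Synchronization with Uniform Outliers: The Role of the Dimension and of the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nonconvex least absolute deviation formulation for recovering $n$ rotations in $\mathrm{SO}(d)$ from relative measurements, each of which is independently exact with probability $p$ and uniformly random otherwise. On the Erdős–Rényi graph $\mathcal G(n,q)$ with $q\ge\log n/n$, we show that global identifiability and sharpness set in at
$$p\asymp\max\left\{\frac{\log n}{nq},\ \sqrt{\frac{1+d^{-2}\log n}{nq}}\right\},$$
with constants independent of $n$, $q$ and $d$. Thus a larger dimension lowers the threshold. We obtain matching bounds on all graphs whose conductance is bounded below. On an arbitrary graph with independently observed edges, we prove global sharpness with probability at least $0.99$ when $p\ge C\sqrt{p_c}$. Here $p_c$ is the ratio at which the inliers become connected, and $C$ is an absolute constant. For each fixed $d$, this condition is also necessary on every graph, up to a constant factor.

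## 1. Introduction

Estimating orientations from pairwise comparisons is a basic step in structure from motion, sensor network localization and cryo-electron microscopy. In these applications many comparisons are missing, many are wrong, and the available ones may form a graph with narrow bottlenecks.

Let $d\ge2$, and let
$$X_1^*,\dots,X_n^*\in\mathrm{SO}(d)\tag{1}$$
be unknown. Each pair $e=(i,j)$, $i<j$, belongs to the observed set $\mathcal E$ with a prescribed probability $q_e\in[0,1]$. An observed pair carries the measurement
$$Y_{ij}=\begin{cases}X_i^{*T}X_j^*,&\text{with probability }p\quad\text{(inlier)},\\ O_{ij},&\text{with probability }1-p\quad\text{(outlier)},\end{cases}\tag{2}$$
where $O_{ij}$ is uniform on $\mathrm{SO}(d)$. All choices are independent. Taking $q_e\equiv q$ gives the Erdős–Rényi model, and taking $q_e\in\{0,1\}$ gives any fixed graph.

Wang and Singer [16] proposed to minimize the sum of unsquared residuals and proved that its semidefinite relaxation is exact when $p$ exceeds a constant. Liu, Deng, Li, Chen and So [11] treated the nonconvex problem itself. Their main theorem gives global identifiability and sharpness on $\mathcal G(n,q)$ for $p>2/(2+\sqrt2)$ and $q\gtrsim\sqrt{\log n/n}$. Liu, Li and So [12] later proved sharpness under $p^2q^2\gtrsim\log n/n$, but only within $\ell_\infty$-distance $O(p)$ of the ground truth. Methods based on cycle consistency are analyzed in [10, 14]. For finite groups on general graphs, recovery has been related to the Cheeger constant [1], the minimum cut [3] and percolation [2, 13].

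**Our main results.** We improve the main theorem of [11] in three ways.

- On graphs with conductance bounded below, including $\mathcal G(n,q)$, we find the order of the threshold for *global* sharpness *uniformly in the dimension*.
- On *arbitrary* graphs we prove global sharpness under a condition that involves neither $d$ nor any expansion parameter.
- We prove a converse on every graph. It shows that the first result is optimal in every dimension and that the second is optimal in each fixed dimension, up to constants.

These results concern the formulation. We do not claim a new algorithmic guarantee.

## 2. Problem Formulation and Graph Parameters

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C,c>0$ are absolute constants that may change from line to line. The problem is
$$\underset{X\in\mathrm{SO}(d)^n}{\text{minimize}}\quad f(X):=\sum_{(i,j)\in\mathcal E}\|X_i^TX_j-Y_{ij}\|.\tag{3}$$
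We measure the error by
$$T(X):=\sum_{i<j}q_{ij}\|X_i^TX_j-X_i^{*T}X_j^*\|,\qquad \operatorname{dist}_1(X,X^*):=\min_{R\in\mathrm{SO}(d)}\sum_i\|X_i-RX_i^*\|.$$
The second quantity dominates the Frobenius distance to $X^*$ modulo a global rotation.

For $S\subseteq[n]$, let $\partial S$ be the set of pairs with exactly one end in $S$. For numbers $y_e$, write $y(\partial S)=\sum_{e\in\partial S}y_e$. Put $w(S)=q(\partial S)$, $w_i=w(\{i\})$ and $\operatorname{vol}S=\sum_{i\in S}w_i$. The family $\mathcal C$ of nonempty subsets of $\{2,\dots,n\}$ lists each cut once. The *minimum cut* and the *conductance* are
$$\kappa=\min_{S\in\mathcal C}w(S),\qquad \phi=\min_{S\in\mathcal C}\frac{w(S)}{\min\{\operatorname{vol}S,\operatorname{vol}S^c\}}\le1 .$$
We assume $\kappa>0$, so that $T(X)=0$ exactly when $X$ is a global rotation of $X^*$.

Let $\operatorname{con}(t)$ be the probability that the graph with independent edge probabilities $tq_e$ is connected. The *connectivity threshold* is
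$$p_c=\inf\{t\in[0,1]:\operatorname{con}(t)\ge1/2\},\qquad\inf\emptyset:=1 .$$

## 3. Main Results

**Theorem 1 (global identifiability and sharpness).** *There are absolute constants $C,c>0$ with the following property. Consider model (2), let $\varepsilon\in(0,1)$, and suppose that one of these conditions holds:*

*(a) $\varepsilon^2p\ge Cp_c$ and $\varepsilon p\ge C\phi^{-1}\big(\kappa^{-1/2}+\sqrt{p_c}/d\big)$;*

*(b) $\varepsilon p\ge C\sqrt{p_c}$.*

*Then, with probability at least $1-2\exp(-c\varepsilon^2\kappa\min\{p,d^2p^2\})\ge0.99$,*
$$f(X)-f(X^*)\ge(1-\varepsilon)\,p\,T(X),\qquad\forall X\in\mathrm{SO}(d)^n.\tag{4}$$
*On this event, the global minimizers of (3) are exactly the global rotations of $X^*$.*

**Remark 1.** By invariance of the uniform distribution, $\mathbb E[f(X)-f(X^*)]=pT(X)$. So (4) retains all but an $\varepsilon$-fraction of the expected growth, simultaneously at every feasible point.

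Call $X^*$ *locally identifiable* if $f(X)>f(X^*)$ for all $X$ near $X^*$ other than its global rotations. Even this weaker property forces a lower bound on $p$.

**Theorem 2 (necessary condition).** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that the following holds in model (2). If $X^*$ is locally identifiable with probability at least $\delta$, then*
$$p\ge c_\delta\max\left\{p_c,\ \frac1{\sqrt\kappa},\ \frac{\sqrt{p_c}}d\right\}.\tag{5}$$

Condition (a) matches (5) for all $d$ when $\phi$ is bounded below. Condition (b) matches (5) on all graphs when $d$ is fixed. In the setting of [11] we obtain the following.

**Corollary 1 (Erdős–Rényi graphs).** *Let $q_e\equiv q\ge\log n/n$, and set*
$$p^*=\max\left\{\frac{\log n}{nq},\ \sqrt{\frac{1+d^{-2}\log n}{nq}}\right\}.$$
*If $p\ge Cp^*$, then with probability at least $1-n^{-10}$,*
$$f(X)-f(X^*)\ge\frac{npq}{4}\operatorname{dist}_1(X,X^*),\qquad\forall X\in\mathrm{SO}(d)^n.$$
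*If $p<c_\delta p^*$, where $c_\delta>0$ depends only on $\delta$, then $X^*$ is locally identifiable with probability less than $\delta$.*

**Remark 2.** For fixed $d$ the condition is $p^2q\gtrsim\log n/n$. Compared with [11], it allows $p\to0$, and it allows $q$ of order $\log n/n$. Compared with [12, Theorem 3], it gains a factor $q$ and removes the restriction to a neighborhood of $X^*$. When $d^2\ge\log n$ and $nq\ge\log^2n$, the logarithm disappears: $np^2q\ge C$ suffices for exact recovery of every rotation.

**Remark 3.** Karger's cut counting bound [8] gives $p_c\le C\log n/\kappa$. Hence $p^2\kappa\ge C\log n$ suffices on every graph and in every dimension. Condition (b) can be weaker than this. For two large cliques of size $n/2$ joined by $k\le n/\log n$ edges, $p_c\asymp1/k$, and the threshold has order $k^{-1/2}$ for every $d$.

**Remark 4.** If $d$ grows and the conductance is small, conditions (b) and (5) may differ by a factor of order at most $\min\{d,\sqrt{\log n}\}$. We do not know whether (5), with a large constant, is always sufficient.

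## 4. Proofs

The inlier terms are controlled by cuts. We compare the outlier terms with a Gaussian process (Proposition 1) and bound that process in two ways (Propositions 2 and 3). The converse is proved last.

As in [16], replace $X_i$ by $X_iX_i^{*T}$ and $Y_{ij}$ by $X_i^*Y_{ij}X_j^{*T}$. This lets us assume $X_i^*=I$. Let $a_e$ and $b_e$ indicate that $e$ is an observed inlier and an observed outlier, respectively. For $e=(i,j)$ put
$$\Delta_e=X_i^TX_j-I,\qquad \xi_e(R)=\|R-O_e\|-\|I-O_e\|.$$
Then
$$f(X)-f(X^*)=\sum_ea_e\|\Delta_e\|+\sum_eb_e\,\xi_e(I+\Delta_e).\tag{6}$$
For a map $u$ from $[n]$ to a Euclidean space, write $\nabla_eu=u_j-u_i$ and $T(u)=\sum_eq_e\|\nabla_eu\|$. This agrees with the earlier notation because $\|\Delta_e\|=\|\nabla_eX\|$.

### 4.1. Tools

We use four known results. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. All our processes are continuous in their index, so suprema may be taken over countable sets.

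**(F1)** [15, Theorem 5.2.7]. If $O$ is uniform on $\mathrm{SO}(d)$ and $F$ is $L$-Lipschitz, then $\|F(O)-\mathbb EF(O)\|_{\psi_2}\le CL/\sqrt d$.

**(F2)** (Talagrand's comparison theorem; [15, Corollary 8.6.3].) Let $(Z_v)$ be a centered process on a bounded subset of $\mathbb R^N$ containing $0$. If $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le L\|v-v'\|$, then $\mathbb E\sup|Z_v|\le CL\,\mathbb E\sup\langle g,v\rangle$, where $g$ is standard Gaussian.

**(F3)** (Sudakov–Fernique; [15, Theorem 7.2.11].) If centered Gaussian processes satisfy $\mathbb E(Z_v-Z_{v'})^2\le\mathbb E(Z'_v-Z'_{v'})^2$, then $\mathbb E\sup Z_v\le\mathbb E\sup Z'_v$. If moreover $Z$ vanishes at some index, then $\mathbb E\sup|Z_v|\le2\,\mathbb E\sup Z'_v$.

**(F4)** (Klein and Rio [9, Theorem 1.1 and Corollary 1.1].) Let $Z=\sup_v\sum_eZ_{e,v}$, where the processes $(Z_{e,v})_v$ are centered and independent over $e$. If $|Z_{e,v}|\le B$ and $\sum_e\mathbb EZ_{e,v}^2\le\sigma^2$ for all $v$, then
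$$\operatorname{Var}Z\le\sigma^2+2B\,\mathbb EZ,\qquad \mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4B\,\mathbb EZ+3Bx}\Big).$$

Union bounds over cuts lead to the sum $\Phi(t)=\sum_{S\in\mathcal C}\exp(-tw(S))$. The next lemma relates it to $p_c$. Part (ii) is a form of the classical comparison between the random-cluster model and percolation [6, Chapter 3]; see [7] for related bounds for linear codes. We include a proof.

**Lemma 1.** *(i) For $t\in[0,1]$, $1-\Phi(t)\le\operatorname{con}(t)\le t\kappa$.*

*(ii) If $p_c\le1/2$, then $p_c\kappa\ge1/2$, and $\Phi(t)\le\exp(-t\kappa/2)$ for all $t\ge8p_c$.*

*Proof.* A graph is connected exactly when every cut contains an edge, so union bounds give (i). If $p_c\le1/2$, then $\operatorname{con}(p_c)\ge1/2$ by continuity, and hence $p_c\kappa\ge1/2$.

For a multigraph with edge parameters $\theta_e\in[0,1]$, let $Z=\frac12\sum_S\prod_{e\in\partial S}\theta_e$, summed over all vertex subsets. Equivalently, $Z=\mathbb E\,2^{k-1}$, where $k$ is the number of components when edges are kept with probabilities $1-\theta_e$. Let $P$ be the probability of connectivity when edges are kept with probabilities $\rho_e=(1-\theta_e)/(1+\theta_e)$.

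We show $ZP\le1$ by induction on the number of edges. Loops play no role, and the edgeless case is clear. Let $Z'$ and $Z''$ be the values of $Z$ after deleting and after contracting an edge $e$. The formula for $Z$ in terms of $k$ gives $x:=Z'/Z''\in[1,2]$ and $Z=\theta_eZ'+(1-\theta_e)Z''$. By induction, $P\le(1-\rho_e)/Z'+\rho_e/Z''$. Thus
$$ZP\le(\theta_ex+1-\theta_e)\big((1-\rho_e)/x+\rho_e\big).$$
The right side is convex in $x$ and equals $1$ at $x=1$ and $x=2$. This completes the induction.

Take $\theta_e=\exp(-4p_cq_e)$. Then $\rho_e=\tanh(2p_cq_e)\ge p_cq_e$, so $P\ge1/2$ and $1+\Phi(4p_c)=Z\le2$. For $t\ge8p_c$ it follows that $\Phi(t)\le\exp(-(t-4p_c)\kappa)\le\exp(-t\kappa/2)$. ∎

Suppose $p_c\le1/2$, so that $\kappa\ge1$. Let $y_e$ be independent Bernoulli variables with means at most $tq_e$. Since $\mathbb E\exp(y(\partial S))\le\exp(2tw(S))$, Lemma 1 gives
$$\mathbb P\big(\exists S:\ y(\partial S)>xt\,w(S)\big)\le\Phi(xt/2)\le\exp(-xt\kappa/4)\qquad\text{if }x\ge4,\ xt\ge16p_c.\tag{7}$$
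In particular, $K_0:=\max_{S\in\mathcal C}b(\partial S)/w(S)$ satisfies $\mathbb EK_0\le C$.

The passage from cuts to general maps is standard.

**Lemma 2.** *(i) If $y_e,y'_e\ge0$ and $y(\partial S)\le y'(\partial S)$ for all $S$, then $\sum_ey_e\|\nabla_eu\|\le\sum_ey'_e\|\nabla_eu\|$ for every Euclidean-valued $u$. In particular,*
$$\max_e\|\nabla_eu\|\le\frac{T(u)}\kappa,\qquad\min_j\sum_iw_i\|u_i-u_j\|\le\frac{2T(u)}\phi.\tag{8}$$

*(ii) If $|\sum_eh_e\nabla_e\mathbf 1_S|\le Kw(S)$ for all $S$, then $|\sum_eh_e\nabla_eu|\le KT(u)$ for every real-valued $u$.*

*Proof.* For real $u$ we have $\nabla_eu=\int\nabla_e\mathbf 1_{\{u>s\}}\,ds$ and $|\nabla_eu|=\int|\nabla_e\mathbf 1_{\{u>s\}}|\,ds$. This gives (ii) and the real case of (i). For the general case, apply the real case to $\langle\eta,u\rangle$ and average over a standard Gaussian vector $\eta$.

For the first bound in (8), let $y$ equal $\kappa$ on one pair and $0$ elsewhere, and take $y'=q$. For the second, take $y_{ij}=\phi w_iw_j/\operatorname{vol}[n]$, and bound the minimum over $j$ by the average with weights $w_j/\operatorname{vol}[n]$. ∎

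### 4.2. Reduction to a Gaussian process

Let $O$ be uniform on $\mathrm{SO}(d)$ and $U=(I-O)/\|I-O\|$. We split $\xi(R)=\|R-O\|-\|I-O\|$ into a linear part and a remainder:
$$\ell(A)=\langle U-\mathbb EU,A\rangle,\qquad r(R)=\xi(R)-\ell(R-I).$$
By invariance $\mathbb E\xi(R)=0$, so $\xi$, $\ell$ and $r$ are all centered. A subscript $e$ means that $O=O_e$.

**Lemma 3.** *Let $R,R'\in\mathrm{SO}(d)$, $A\in\mathbb R^{d\times d}$ and $\Delta=R-I$. Then*

*(i) $\|\xi(R)-\xi(R')\|_{\psi_2}\le C\|R-R'\|/d$ and $\|\ell(A)\|_{\psi_2}\le C\|A\|/d$;*

*(ii) $r(R)\ge-\|\Delta\|^2/(2\sqrt d)$, $\ |r(R)|\le2\|\Delta\|$, and $\mathbb E\,r(R)^2\le\|\Delta\|^3/\sqrt d$.*

*Proof.* (i) Since $\mathbb EO=0$, (F1) gives $\|\langle A,O\rangle\|_{\psi_2}\le C\|A\|/\sqrt d$. The event
$$B_R=\{\|R-O\|<\sqrt d\}=\{\langle R,O\rangle>d/2\}$$
therefore has probability at most $2\exp(-cd^2)$, and so $\|\mathbf 1_{B_R}\|_{\psi_2}\le C/d$. The first claim follows from
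$$|\xi(R)-\xi(R')|=\frac{2|\langle R-R',O\rangle|}{\|R-O\|+\|R'-O\|}\le\frac{2|\langle R-R',O\rangle|}{\sqrt d}+\|R-R'\|\mathbf 1_{B_R}.$$
For the second, write $A=A_0+sI$ with $\operatorname{tr}A_0=0$ and $|s|\le\|A\|/\sqrt d$. Then $|\langle U,A_0\rangle|\le|\langle O,A_0\rangle|/\sqrt d+\|A_0\|\mathbf 1_{B_I}$. The remaining term is handled by (F1), because $\langle U,I\rangle=\|I-O\|/2$.

(ii) By convexity of the norm, $\tilde r:=\xi(R)-\langle U,\Delta\rangle$ lies in $[0,2\|\Delta\|]$. Also $r(R)=\tilde r-\mathbb E\tilde r$. The matrix $\mathbb EU$ is symmetric and commutes with all rotations, so $\mathbb EU=\beta I$ with $0\le\beta\le1/\sqrt d$. Since $\operatorname{tr}\Delta=-\|\Delta\|^2/2$, we get $\mathbb E\tilde r=\beta\|\Delta\|^2/2$. All three claims follow, the last from $\mathbb E\tilde r^2\le2\|\Delta\|\,\mathbb E\tilde r$. ∎

Let $G_e$ be independent $d\times d$ standard Gaussian matrices, and define
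$$M=\sup_{T(X)>0}\frac{\big(-\sum_eb_e\xi_e(I+\Delta_e)\big)_+}{T(X)},\qquad W=\frac1d\,\mathbb E\sup_{T(X)>0}\frac{\big|\sum_eb_e\langle G_e,\Delta_e\rangle\big|}{T(X)}.$$

**Proposition 1 (Gaussian comparison).** *If $p_c\le1/2$, then $\mathbb EM\le C(W+\kappa^{-1/2})$.*

*Proof.* Condition on $(b_e)$. By independence and Lemma 3(i), the sums $\sum_eb_e\ell_e(\Delta_e)$ and $\sum_eb_e\xi_e(I+\Delta_e)$ satisfy the hypothesis of (F2) with $L=C/d$, as processes indexed by $v=(b_e\Delta_e)_e$. The first is linear in $v$, so we may also index it by $v/T(X)$. Averaging over $(b_e)$ gives, for each $t>0$,
$$\mathbb E\sup_{T(X)>0}\frac{|\sum_eb_e\ell_e(\Delta_e)|}{T(X)}\le CW,\qquad\mathbb E\sup_{T(X)\le t}\Big|\sum_eb_e\xi_e(I+\Delta_e)\Big|\le CWt.\tag{9}$$
Write $r_e$ for $r_e(I+\Delta_e)$. By (9), the variable $Z_t:=t^{-1}\sup_{T(X)\le t}|\sum_eb_er_e|$ has mean at most $CW$. We need to control all scales $t$ at once.

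Let $t=s\kappa\sqrt d$. If $T(X)\le t$, then $\|\Delta_e\|\le\sqrt d\min\{s,2\}$ by (8). By Lemma 3(ii), the summands $b_er_e/t$ are bounded by $2\kappa^{-1}\min\{1,2/s\}$, and their total variance is at most $\kappa^{-1}\min\{s,4/s\}$. So (F4) gives
$$\operatorname{Var}Z_t\le\kappa^{-1}\min\{s,4/s\}+CW\kappa^{-1}\min\{1,2/s\}.$$
Take $t_m=2^m\sqrt{\kappa d}$ for $m\ge0$, which corresponds to $s=2^m/\sqrt\kappa$. Then
$$\sum_m\operatorname{Var}Z_{t_m}\le\frac{C+CW\log(2\kappa)}{\kappa}\le C(\kappa^{-1}+W^2).$$
Consequently,
$$\mathbb E\sup_mZ_{t_m}\le CW+\Big(\sum_m\operatorname{Var}Z_{t_m}\Big)^{1/2}\le C(W+\kappa^{-1/2}).$$

If $T(X)>t_0$, then $|\sum_eb_er_e|\le2T(X)\sup_mZ_{t_m}$. If $T(X)\le t_0$, then $\|\Delta_e\|\le\sqrt{d/\kappa}$, and Lemmas 3(ii) and 2(i) give
$$-\sum_eb_er_e\le\frac1{2\sqrt\kappa}\sum_eb_e\|\Delta_e\|\le\frac{K_0}{2\sqrt\kappa}T(X).$$
Combine these bounds with the first part of (9) and $\mathbb EK_0\le C$. ∎

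### 4.3. The gain from the dimension

We first compare the Gaussian process on the edges with a linear process on the vertices.

**Proposition 2 (bound by conductance).** *If $p_c\le1/2$, then $W\le C\phi^{-1}(\kappa^{-1/2}+\sqrt{p_c}/d)$.*

*Proof.* Let $t=T(X)>0$ and $P_i=(X_i-I)/t$. Global rotations do not change $\Delta_e$, so by (8) we may restrict to $X$ with $\sum_iw_i\|P_i\|\le2/\phi$. We have
$$\Delta_e/t=P_i^T+P_j+tP_i^TP_j,\qquad tP_i^TP_i=-P_i-P_i^T,\qquad t\|P_i\|_{\rm op}\le2.$$
Take a second configuration with $t'\le t$, and put $\delta_i=\|P_i-P_i'\|$. The operator norm bound gives
$$t'\|P_i^TP_j-P_i'^TP_j'\|\le2(\delta_i+\delta_j).$$
Using this with $j=i$, together with the middle identity, we get $(t-t')\|P_i^TP_i\|\le6\delta_i$. Since $\|P_i^TP_j\|^2\le\|P_i^TP_i\|\|P_j^TP_j\|$, it follows that $(t-t')\|P_i^TP_j\|\le3(\delta_i+\delta_j)$. Altogether,
$$\|\Delta_e/t-\Delta_e'/t'\|\le6(\delta_i+\delta_j).$$
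This also holds for an added index with $P'=0$ and $\Delta'=0$. Hence
$$\sum_eb_e\|\Delta_e/t-\Delta'_e/t'\|^2\le72K_0\sum_iw_i\delta_i^2 .$$
Apply (F3) conditionally on $(b_e)$. With independent standard Gaussian matrices $G_i$,
$$dW\le C\,\mathbb E\sqrt{K_0}\;\mathbb E\sup_P\sum_i\sqrt{w_i}\langle G_i,P_i\rangle\le\frac C\phi\,\mathbb E\max_i\frac{\|G_i\|}{\sqrt{w_i}}.$$
Gaussian concentration gives $\mathbb P(\|G_i\|>d+x\sqrt{w_i})\le\exp(-x^2w_i/2)$. For $x\ge4\sqrt{p_c}$, these probabilities sum to at most $2\Phi(x^2/2)\le2\exp(-x^2\kappa/4)$. Since $w_i\ge\kappa\ge1/(2p_c)$, the expected maximum is at most $d/\sqrt\kappa+C\sqrt{p_c}$. ∎

### 4.4. Arbitrary graphs

Without expansion, a configuration can vary slowly along the edges and still travel around the whole group, so the comparison above is too weak. We handle the bilinear dependence of $\Delta_e$ on $X$ by using *pairs* of cuts.

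Put $\sigma_A=2\cdot\mathbf 1_A-1$. For real numbers $h=(h_e)$, let $K(h)$ be the least $K$ such that, for all $A,B\subseteq[n]$,
$$\Big|\sum_eh_e\nabla_e\mathbf 1_B\Big|\le Kw(B),\qquad\Big|\sum_{e=(i,j)\in\partial B}h_e\sigma_A(i)\Big|\le K\big(w(A)+w(B)\big).\tag{10}$$

**Lemma 4.** *Let $p_c\le1/2$, and let $h_e=b_eg_e$ with independent standard Gaussian $g_e$. Then $\mathbb EK(h)^2\le Cp_c$.*

*Proof.* For $|\lambda|\le1$ we have $\mathbb E\exp(\lambda h_e)\le\exp(q_e\lambda^2)$. Put $t=\min\{x^2/4,x/2\}$. For fixed signs and any $v\ge w(B)$, Chernoff's bound gives
$$\mathbb P\Big(\Big|\sum_{e\in\partial B}\pm h_e\Big|>xv\Big)\le2\exp(-tv).$$
By taking complements, it suffices to check (10) for $B\in\mathcal C$ and $A\in\mathcal C\cup\{\emptyset\}$. If $x\ge12\sqrt{p_c}$, then $t\ge8p_c$, and Lemma 1 gives
$$\mathbb P(K(h)>x)\le2\Phi(t)+2\Phi(t)(1+\Phi(t))\le6\exp(-t\kappa/2).$$
Integrating, $\mathbb EK(h)^2\le C(p_c+\kappa^{-1}+\kappa^{-2})\le Cp_c$. ∎

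**Proposition 3 (bound on every graph).** *If $p_c\le1/2$, then $W\le C\sqrt{p_c}$.*

*Proof. Step 1: separating the rows.* Let the unit vector $x_i^k\in\mathbb R^d$ be the $k$-th row of $X_i$. Then $\Delta_e=\sum_kx_i^k(\nabla_ex^k)^T$, and $\sum_kT(x^k)\le\sqrt d\,T(X)$ by Cauchy–Schwarz. Therefore
$$\sqrt d\,W\le\mathbb E\sup_x\frac{|\sum_eb_e\langle G_e,x_i(\nabla_ex)^T\rangle|}{T(x)},$$
where $x$ ranges over nonconstant maps from $[n]$ to the unit sphere of $\mathbb R^d$.

*Step 2: from Gaussian matrices to Gaussian vectors.* Let $\alpha_e$ be the angle between $x_i$ and $x_j$, so that $\|\nabla_ex\|\le\alpha_e\le\frac\pi2\|\nabla_ex\|$. Put $v_e=\nabla_ex/T(x)$ and $\Lambda_e=\alpha_e/T(x)$. For two maps $x,x'$ we have $|\Lambda_e-\Lambda_e'|\le\|\Lambda_ex_i-\Lambda'_ex_i'\|$, and so
$$\|x_iv_e^T-x_i'v_e'^T\|\le\Lambda_e\|x_i-x_i'\|+\|v_e-v_e'\|\le2\|\Lambda_ex_i-\Lambda'_ex'_i\|+\|v_e-v'_e\|.$$
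This also holds for an added index with $v'=0$ and $\Lambda'=0$. Apply (F3) conditionally on $(b_e)$. With independent standard Gaussian vectors $g_e\in\mathbb R^d$,
$$\sqrt d\,W\le C\,\mathbb E\sup_x\frac{|\sum_eb_e\langle g_e,\nabla_ex\rangle|}{T(x)}+C\,\mathbb E\sup_x\frac{|\sum_eb_e\alpha_e\langle g_e,x_i\rangle|}{T(x)}.\tag{11}$$

*Step 3: from vectors to cuts.* Let $\eta\in\mathbb R^d$ be an independent standard Gaussian vector. Set $h_e^\eta=b_e\langle g_e,\eta\rangle$ and $\bar K=(\mathbb E_\eta K(h^\eta)^2)^{1/2}$. For fixed $\eta$, the field $h^\eta$ has the law of $\|\eta\|h$, with $h$ as in Lemma 4. Hence $\mathbb E\bar K\le C\sqrt{dp_c}$. By Minkowski's inequality,
$$\big(\mathbb E_\eta T(\langle\eta,x\rangle)^2\big)^{1/2}\le T(x).\tag{12}$$
Lemma 2(ii), Cauchy–Schwarz and (12) bound the first sum in (11):
$$\Big|\sum_eb_e\langle g_e,\nabla_ex\rangle\Big|=\Big|\mathbb E_\eta\sum_eh_e^\eta\nabla_e\langle\eta,x\rangle\Big|\le\bar K\,T(x).$$

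For the second sum, let $u:[n]\to[-1,1]$. Since $u=\frac12\int_{-1}^1\sigma_{\{u>s\}}\,ds$, (10) gives, for any $h$,
$$\Big|\sum_{e\in\partial B}h_eu_i\Big|\le K(h)\big(w(B)+T(u)/2\big).$$
As in [5], let $B$ consist of those $i$ for which $x_i$ lies on a given side of a uniformly random hyperplane through the origin. Then $\mathbb P(e\in\partial B)=\alpha_e/\pi$ and $\mathbb Ew(B)\le T(x)/2$. Averaging over $B$ yields
$$\Big|\sum_eh_e\alpha_eu_i\Big|\le\frac\pi2K(h)\big(T(x)+T(u)\big).$$
Take $h=h^\eta$ and $u_i=\sin\langle\eta,x_i\rangle$, so that $T(u)\le T(\langle\eta,x\rangle)$. Gaussian integration by parts gives $\mathbb E_\eta[\eta\sin\langle\eta,x_i\rangle]=\exp(-1/2)\,x_i$. Averaging over $\eta$ and using (12), we obtain
$$\Big|\sum_eb_e\alpha_e\langle g_e,x_i\rangle\Big|\le\pi\exp(1/2)\,\bar K\,T(x).$$
Thus (11) gives $\sqrt d\,W\le C\,\mathbb E\bar K\le C\sqrt{dp_c}$. ∎

### 4.5. Proof of Theorem 1

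Either condition implies $\varepsilon^2p\ge Cp_c$. In particular $p_c\le1/2$, and so $\kappa^{-1}\le2p_c$.

By Chernoff's bound and Lemma 1, $a(\partial S)\ge(1-\varepsilon/2)pw(S)$ holds for all $S$, except with probability at most $\Phi(\varepsilon^2p/8)\le\exp(-\varepsilon^2p\kappa/16)$. On this event, Lemma 2(i) gives
$$\sum_ea_e\|\Delta_e\|\ge(1-\varepsilon/2)\,pT(X)\qquad\text{for all }X.\tag{13}$$

Combine Proposition 1 with Proposition 2 in case (a), and with Proposition 3 in case (b). For $C$ large, this gives $\mathbb EM\le\varepsilon p/4$. By (8), the summands $b_e\xi_e/T(X)$ are bounded by $1/\kappa$. By Lemma 3(i) and (8), their total variance is at most
$$\frac{C\sum_eq_e\|\Delta_e\|^2}{d^2T(X)^2}\le\frac C{d^2\kappa}.$$
Apply (F4), with the zero function added to the class:
$$\mathbb P(M>\varepsilon p/2)\le\exp\big(-c\kappa\min\{\varepsilon^2d^2p^2,\varepsilon p\}\big).$$
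If $M\le\varepsilon p/2$ and (13) holds, then (6) gives (4).

Finally, either condition makes both $\varepsilon^2p\kappa$ and $\varepsilon^2p^2\kappa$ at least $C/2$. So the stated probability is at least $0.99$ when $C$ is large. ∎

### 4.6. Proof of Theorem 2

For $S\in\mathcal C$ and a skew-symmetric $A$, consider the curve with $X_i=\exp(sA)$ on $S$ and $X_i=I$ elsewhere. The right derivative of $f$ at $s=0$ is $a(\partial S)\|A\|+\sum_eb_e\nabla_e\mathbf 1_S\langle U_e,A\rangle$. Hence local identifiability implies, almost surely,
$$\|\Gamma_S\|\le a(\partial S)\quad\text{for all }S,\qquad\text{where }\Gamma_S:=\sum_eb_e\,\nabla_e\mathbf 1_S\,\frac{U_e-U_e^T}2.\tag{14}$$

Let $J_{kl}=(E_{kl}-E_{lk})/\sqrt2$, $k<l$, be the standard orthonormal basis of the skew-symmetric matrices, and put $\gamma=d\langle U,J_{12}\rangle$. We record four properties.

- Every $d\langle U,J_{kl}\rangle$ has the law of $\gamma$, and this law is symmetric. This follows by conjugating $O$ with permutation matrices and by transposing it.
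- The law has no atoms, because $\gamma$ is a nonconstant analytic function on the connected manifold $\mathrm{SO}(d)\setminus\{I\}$.
- We have $\|\gamma\|_{\psi_2}\le C$ by Lemma 3(i).
- We have $\mathbb E\gamma^2\ge1/4$. Indeed, $\|I-O\|^2\le4d$. Also $\mathbb E\langle O,J_{12}\rangle^2\ge1/d$, because the $(1,2)$ and $(2,1)$ entries of $O$ have variance $1/d$ and are uncorrelated for $d\ge3$ and opposite for $d=2$.

The last two properties and Hölder's inequality give $\mu:=\mathbb E|\gamma|\ge c$.

*Step 1: $p\ge c_\delta p_c$.* Suppose $a(\partial S)=0$ for some $S\in\mathcal C$. If $b(\partial S)=0$, then $f$ is constant on the curve above. Otherwise $\Gamma_S\ne0$ almost surely, contradicting (14). So local identifiability forces the inlier graph to be connected, and $\operatorname{con}(p)\ge\delta$.

Let $m=\lceil1/\delta\rceil$. The union of $m$ independent copies of the inlier graph is connected with probability at least $1-(1-\delta)^m\ge1/2$, and its edge probabilities are at most $mpq_e$. Together with Lemma 1(i), this gives
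$$p_c\le mp,\qquad p\kappa\ge\delta.\tag{15}$$
If $p>1/(2m)$, then (5) follows from $p_c\le1$ and $\kappa\ge\delta$. We may therefore assume $p\le1/2$ and $p_c\le1/2$.

By (7) and (15), there is $L=L(\delta)$ such that $a(\partial S)\le Lpw(S)$ for all $S$ with probability at least $1-\delta/2$. Thus
$$\mathbb P\big(\|\Gamma_S\|\le Lpw(S)\text{ for all }S\big)\ge\delta/2.\tag{16}$$

*Step 2: $p\ge c_\delta\kappa^{-1/2}$.* Let $S$ be a minimum cut and $D=d(d-1)/2$. On the event in (16), at least half of the $D$ coordinates of $\Gamma_S$ have modulus at most $Lp\kappa\sqrt{2/D}\le3Lp\kappa/d$. Markov's inequality for the number of such coordinates gives
$$\delta/4\le\mathbb P\Big(\Big|\sum_{e\in\partial S}b_e\gamma_e\Big|\le3Lp\kappa\Big).$$
The sum has variance at least $\kappa/8$, and the third absolute moments of its terms add up to at most $C\kappa$. By the Berry–Esseen theorem and (15), the right side is at most $C(Lp\kappa+1)/\sqrt\kappa\le C(L+1/\delta)p\sqrt\kappa$. This proves the claim.

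*Step 3: $p\ge c_\delta\sqrt{p_c}/d$.* We adapt a packing argument used for Voronoi cells of lattices in [4], with biased signs in place of translations. Let $\tau=L'dp$, where $L'=L'(\delta)$ is large. If $\tau>1$, the claim follows from $p_c\le1$. So assume $\tau\le1$.

Put $z_e=b_e\gamma_e$. For $S\in\mathcal C$, obtain $z^S$ from $z$ as follows: independently for each $e\in\partial S$, with probability $\tau$, replace $z_e$ by $|z_e|\nabla_e\mathbf 1_S$. Then $\mathbb Ez_e^S=\nu q_e\nabla_e\mathbf 1_S$, where $\nu=\tau(1-p)\mu\ge c\tau$. Define
$$\mathcal A_S=\Big\{y:\ \Big|\sum_e(y_e-\nu q_e\nabla_e\mathbf 1_S)\nabla_e\mathbf 1_B\Big|\le\frac\nu3w(B)\ \text{ for all }B\Big\}.$$

These sets are disjoint. Indeed, suppose $y\in\mathcal A_S\cap\mathcal A_{S'}$ with $S\ne S'$, and let $u=\mathbf 1_S-\mathbf 1_{S'}$. Applying Lemma 2(ii) twice gives $\nu\sum_eq_e(\nabla_eu)^2\le\frac{2\nu}3T(u)$. But $u$ is nonconstant and integer-valued, so $\sum_eq_e(\nabla_eu)^2\ge T(u)>0$, a contradiction.

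Next we show that $\mathbb P(z^S\in\mathcal A_S)\ge\delta/4$. For $L'$ large, the event in (16) implies
$$\Big|\sum_ez_e\nabla_e\mathbf 1_B\Big|\le dLp\,w(B)\le\frac\nu6w(B)\qquad\text{for all }B.$$
The differences $\zeta_e=z_e^S-z_e$ are independent. Each is bounded by $2|\gamma_e|$ times the indicator of an event that is independent of $\gamma_e$ and has probability at most $\tau q_e$. Hence $\mathbb E\exp(\lambda(\zeta_e-\mathbb E\zeta_e))\le\exp(C\tau q_e\lambda^2)$ for $|\lambda|\le1$. Chernoff's bound with a small constant $\lambda$ gives
$$\mathbb P\Big(\exists B:\ \Big|\sum_e(\zeta_e-\mathbb E\zeta_e)\nabla_e\mathbf 1_B\Big|>\frac\nu6w(B)\Big)\le2\Phi(c\tau).$$
By (15) and Lemma 1, this is at most $\delta/4$ for $L'$ large. Combined with (16), it gives $\mathbb P(z^S\in\mathcal A_S)\ge\delta/4$.

The law of $z^S$ has density $\prod_e(1+\tau\operatorname{sign}(y_e)\nabla_e\mathbf 1_S)$ with respect to the law of $z$. The second moment of this density is at most $\exp(\tau^2w(S))$. By Cauchy–Schwarz,
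$$\mathbb P(z\in\mathcal A_S)\ge(\delta/4)^2\exp(-\tau^2w(S)).$$
Summing over the disjoint sets $\mathcal A_S$ gives $\Phi(\tau^2)\le16/\delta^2$. So $\Phi(t)\le1/2$ for $t=\tau^2+\kappa^{-1}\log(32/\delta^2)$. Lemma 1(i) then gives $p_c\le t$, which is trivial if $t>1$. By Step 2, $t$ is at most $d^2p^2$ times a constant depending only on $\delta$. This proves the claim, and with it (5). ∎

### 4.7. Proof of Corollary 1

Here $\kappa=(n-1)q$ and $\phi\ge1/2$. The Erdős–Rényi connectivity theorem gives $p_c\asymp\log n/(nq)$. So $p^*$ is comparable to the maximum in (5), and the second assertion follows from Theorem 2.

For the first, apply Theorem 1(a) with $\varepsilon=1/2$. The condition $p\ge Cp^*$ makes $\kappa\min\{p,d^2p^2\}$ at least a large multiple of $\log n$, which gives the stated probability. It remains to note that
$$T(X)=\frac q2\sum_j\sum_i\|X_i-X_j\|\ge\frac{nq}2\operatorname{dist}_1(X,X^*).\qquad∎$$
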